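# Surrogate Loss Functions, Information Divergences and Optimal Quantizers for Any Number of Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an exact correspondence between *f-divergences* and *convex margin losses* for any number $k$ of hypotheses, with no smoothness, monotonicity or symmetry assumptions. A divergence is realized by such a loss if and only if it satisfies a cycle inequality, and we construct every loss that realizes it. For $k=2$ the free parameter is an arbitrary homogeneous mean. For $k\ge3$ this freedom disappears: a strictly convex $f$ determines its loss, on all margins that can be optimal, up to an affine change of score. We also determine when two arbitrary losses share an optimal quantizer in a network of fixed size. With two or more sensors, even of one bit each, the divergences of nontrivial losses must be affinely equivalent. With one sensor there are exceptions, and we list them all.

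## 1 Introduction

Quantizers for hypothesis testing are traditionally designed by maximizing an $f$-divergence [1, 3], while classifiers are trained by minimizing a convex surrogate loss. Nguyen, Wainwright and Jordan [11, 12] connected the two practices for binary problems. Their main theorem [11, Theorem 4] gives conditions under which a divergence is the negative optimal risk of a margin loss $\phi(y\gamma)$, and expresses such losses through an auxiliary convex function. That description is necessary but not sufficient, since some auxiliary functions yield nonconvex losses [12, Section 2.1.1]. They also proved that two losses rank all quantizers alike only if their divergences are affinely equivalent.

Later work extended parts of this picture. Under smoothness assumptions, Reid and Williamson [13] characterized the links that make a binary proper loss convex, and multiclass convexity conditions appear in [17]. For $k$ hypotheses, Duchi, Khosravi and Ruan [5, Proposition 3] and Tan and Zhang [16, Proposition 1] each construct one convex loss per divergence. These losses need not have margin form. The constructions do not say which divergences come from margin losses, or which margin losses share a divergence.

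Our main result, Theorem 4, answers both questions for every $k$, for a family containing the losses of Zou, Zhu and Hastie [19] and of Lee, Lin and Wahba [9]. For $k=2$ it is an exact description of all closed convex losses with a real score, and its smooth case corresponds to [13]. For $k\ge3$ it shows that symmetry no longer suffices for realizability, and that the large families of losses found in [11] collapse.

Our second result, Theorem 6, concerns decentralized detection and applies to arbitrary losses. The equivalence theorems of [11, 12], [5, Corollary 1] and [18] demand agreement over *every* class of quantizers. We fix a single class, that of all $L$-level quantizers at $S$ sensors, and ask only for *one common optimum*.

Several ideas are borrowed. The loss frontiers studied here are the Pareto surfaces of one-commodity markets, which Billera and Bixby [2] characterized implicitly. Products like those in our cycle inequality occur in revealed-preference tests on finite data [6, 8], and the passage from cycles to potentials follows Rockafellar [14, Section 24]. The uniqueness proof uses the functional equation familiar from additive utility theory [4]. The triangle argument in Section 4 is modeled on the theory of indecomposable polytopes [15].

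## 2 Background

### 2.1 Divergences among several distributions

Let $Y\in\{1,\dots,k\}$ and $\Omega=(0,\infty)^k$. For a finite-valued message $Z$, write $\mu(z)$ for the vector with entries $\mu_y(z)=P(Y=y,Z=z)$. Given a convex function $f:(0,\infty)^{k-1}\to\mathbb R$, put

$$H(x)=-x_k\,f(x_1/x_k,\dots,x_{k-1}/x_k),\qquad I_f(\mu)=-\sum_z H(\mu(z)), \tag{1}$$

with $H(0)=0$. The map $f\mapsto H$ is a bijection onto the finite, concave, positively homogeneous functions on $\Omega$ [5, 7]. Such functions are superadditive, and $H$ is linear exactly when $f$ is affine.

### 2.2 Margin losses

A loss assigns to each action $\alpha$ a vector $\ell(\alpha)\in(-\infty,\infty]^k$. It *realizes* $f$ if $\inf_\alpha\langle x,\ell(\alpha)\rangle=H(x)$ on $\Omega$, so that its optimal risk is $-I_f$.

Fix an invertible $k\times k$ matrix $C$ with nonnegative entries. A *margin loss* is a tuple $\phi=(\phi_1,\dots,\phi_k)$ of closed proper convex functions $\mathbb R\to(-\infty,\infty]$, acting by

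$$\ell_y(\alpha)=\sum_j C_{yj}\,\phi_j(\alpha_j),\qquad \sum_j\alpha_j=0, \tag{2}$$

where $0\cdot\infty=0$. The choice $C=\mathrm{Id}$ gives the losses of [19]. The choice $C=\mathbf 1\mathbf 1^T-\mathrm{Id}$ gives those of [9], after a change of sign. For $k=2$ and $C=\mathrm{Id}$ we obtain every closed convex loss with a real score, and the further restriction $\phi_1=\phi_2$ gives the form used in [11].

Let $K=C^T\Omega$, an open convex cone in $\Omega$, and define $h$ on $K$ by $h(C^Tx)=H(x)$. Writing $\phi(\alpha)=(\phi_j(\alpha_j))_j$, the loss (2) realizes $f$ if and only if

$$h(x)=\inf\Big\{\langle x,\phi(\alpha)\rangle:\ \sum_j\alpha_j=0\Big\}\qquad\text{for all }x\in K. \tag{3}$$

### 2.3 Decentralized detection

A *source* is a strictly positive distribution of $(Y,X^1,\dots,X^S)$ on finite alphabets, with the $X^s$ conditionally independent given $Y$. A *design* $Q$ consists of maps $Q^s$ from the alphabet of $X^s$ to $\{1,\dots,L\}$. The fusion center sees $Z=(Q^s(X^s))_s$, and its optimal risk is

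$$R_H(Q)=\sum_zH(\mu(z)).$$

By superadditivity, neither merging messages nor randomizing the maps can lower the minimum risk.

## 3 The correspondence for $k$ hypotheses

Throughout this section $f$ is not affine.

### 3.1 Supporting pairs and compatible means

Let $\Gamma$ be the set of *pairs* $(x,v)$ with $x\in K$ and $v$ a supergradient of $h$ at $x$. By homogeneity, this means that $\langle\cdot,v\rangle\ge h$ on $K$, with equality at $x$. Any two pairs therefore satisfy

$$\langle x,v'-v\rangle\ge0,\qquad\langle x',v-v'\rangle\ge0. \tag{4}$$

In particular, if $v\ne v'$, then each exceeds the other in some coordinate. Since $h$ is nonlinear, at least two different supergradients occur.

The set $J_j=\{v_j:(x,v)\in\Gamma\}$ is an interval. Indeed, if $\beta\notin J_j$, each superdifferential lies on one side of $\{v_j=\beta\}$. The side is locally constant by upper semicontinuity, and $K$ is connected.

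**Definition 1.** *A* step *with index $j$ leads from $(x,v)$ to $(x',v')$ if $v_j>v'_j$. Its* weight *is $x'_j/x_j$, and the weight of a walk is the product of the weights of its steps. The* cycle inequality *holds if every closed walk in $\Gamma$ has weight at least $1$.*

*A function $\lambda:K\to(0,\infty)$ is* compatible *with $f$ if, for all pairs and all $j$,*

$$v_j>v'_j\quad\Longrightarrow\quad \lambda(x)/x_j\ \ge\ \lambda(x')/x'_j. \tag{5}$$

*It is a* mean *if it is homogeneous of degree one and $x\le x'$ coordinatewise implies $\lambda(x)\le\lambda(x')$.*

### 3.2 From a loss to a mean

We first show that every margin loss carries a compatible mean, namely the Lagrange multiplier of the constraint in (3).

**Lemma 2.** *Let $\phi$ realize $f$. After replacing every $\phi_j(a)$ by $\phi_j(-a)$ if necessary, there is a compatible mean $\lambda$ such that each $(x,v)\in\Gamma$ admits an $\alpha$ with*

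$$\sum_j\alpha_j=0,\qquad \phi(\alpha)=v,\qquad -\lambda(x)/x_j\in\partial\phi_j(\alpha_j)\quad\text{for all }j. \tag{6}$$

*Proof.* The function $\Phi_x(s)=\inf\{\langle x,\phi(\alpha)\rangle:\sum_j\alpha_j=s\}$ is convex, with $\Phi_x(0)=h(x)$ and effective domain $\sum_j\operatorname{dom}\phi_j$. If $0$ were not interior to this domain, only one $\alpha$ in (3) would have finite loss, and $h$ would be linear. Hence $\Lambda(x)=-\partial\Phi_x(0)$ is a nonempty compact interval. It consists of the numbers $\lambda$ for which

$$\sum_j\big(x_j\phi_j(\alpha_j)+\lambda\alpha_j\big)\ge h(x)\qquad\text{for all }\alpha\in\mathbb R^k. \tag{7}$$

If $0\in\Lambda(x)$, a minimizing sequence in (3) would drive every $\phi_j$ to its infimum, and again $h$ would be linear. So $\Lambda(x)$ has a definite sign. It is positive exactly when $\langle x,\phi(\alpha)\rangle<h(x)$ for some $\alpha$ with $\sum_j\alpha_j>0$. This is an open condition on $x$, as is its negative counterpart. The sign is therefore constant on $K$, and after reflection it is positive. Set $\lambda(x)=\min\Lambda(x)$, which is homogeneous.

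Now fix $(x,v)\in\Gamma$. Let $E$ be the convex set of $w\in\mathbb R^k$ that dominate $\phi(\alpha)$ for some $\alpha$ with zero sum. The convex function $y\mapsto\langle y,v\rangle-\inf_{w\in E}\langle y,w\rangle$ has a local minimum of value zero at $x$, so it is nonnegative on $\mathbb R^k$. By separation, there are $w^n\to v$ and zero-sum $\alpha^n$ with $\phi(\alpha^n)\le w^n$.

By (7), each function $x_j\phi_j(a)+\lambda(x)a$ is bounded below. Thus each sequence $\alpha^n_j$ is bounded below, and the zero sum makes $\alpha^n$ bounded. A limit point $\alpha$ has $\phi(\alpha)\le v$, and (3) forces equality. This $\alpha$ attains equality in (7). Consequently $\lambda\in\Lambda(x)$ if and only if $-\lambda/x_j\in\partial\phi_j(\alpha_j)$ for all $j$, which gives (6).

Take two pairs, with corresponding scores $\alpha,\alpha'$. If $v_j>v'_j$, the subgradient inequality at $\alpha_j$ gives $\alpha_j<\alpha'_j$. Monotonicity of $\partial\phi_j$ then gives (5).

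Finally, suppose that $x\le x'$ and $\lambda(x')<\lambda(x)$. Then

$$\lambda(x')/x'_j\le\lambda(x')/x_j<\lambda(x)/x_j\qquad\text{for all }j.$$

Hence $\alpha\le\alpha'$, and so $\alpha=\alpha'$. Since $\partial\phi_j(\alpha_j)$ is an interval, it contains $-\lambda(x')/x_j$. Thus $\lambda(x')\in\Lambda(x)$, contradicting the minimality of $\lambda(x)$. ∎

### 3.3 From a divergence to its losses

Fix a base pair $(x^\circ,v^\circ)\in\Gamma$, and let $\lambda$ be a compatible function. For $\beta\in J_j$, choose a pair with $v_j=\beta$ and put $m_j(\beta)=x_j/\lambda(x)$. By (5), $m_j$ is nonincreasing, and the choices affect it at only countably many points. Define

$$g_j(\beta)=-\int_{v^\circ_j}^{\beta}m_j(r)\,dr,\qquad A_j=g_j(J_j), \tag{8}$$

$$\phi^\lambda_j(a)=\sup_{(x,v)\in\Gamma}\Big\{v_j-\frac{\lambda(x)}{x_j}\big(a-g_j(v_j)\big)\Big\}. \tag{9}$$

Each $g_j$ is continuous and strictly decreasing. We call $A_j$ the *active interval*, and write $g(v)=(g_j(v_j))_j$.

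**Lemma 3.** *Let $\lambda$ be compatible with $f$.*

*(a) The function $\phi_j^\lambda$ is closed, proper and convex, and equals $g_j^{-1}$ on $A_j$.*

*(b) Every $(x,v)\in\Gamma$ satisfies $\sum_jg_j(v_j)=0$.*

*(c) If $\phi_j\ge\phi^\lambda_j$ with equality on $A_j$ for all $j$, then $\phi$ satisfies (3).*

*Proof.* (a) Integrating (5) gives, for every pair and every $\beta\in J_j$,

$$g_j(\beta)-g_j(v_j)\ge-\frac{x_j}{\lambda(x)}(\beta-v_j). \tag{10}$$

So at $a=g_j(\beta)$ each affine function in (9) is at most $\beta$, with equality when $v_j=\beta$.

(b) Fix two pairs with different supergradients. From any pair there is a step to one of these two. By (5), $\lambda$ is therefore bounded away from zero on compact subsets of $K$.

Put $\sigma(v)=\sum_jg_j(v_j)$. By (10) and (4),

$$\sigma(v)-\sigma(v')\le\frac{\langle x,v'-v\rangle}{\lambda(x)}\le\frac{\langle x-x',v'-v\rangle}{\lambda(x)},$$

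and both numerators are nonnegative. Divide the segment $[x,x']$ into $n$ equal parts and choose a supergradient at each division point, with $v$ and $v'$ at the ends. Apply the bound to consecutive pairs, replacing $\lambda$ by its infimum $\lambda_0>0$ on the segment. The sum telescopes to

$$\sigma(v)-\sigma(v')\le\frac{\langle x-x',v'-v\rangle}{n\lambda_0}.$$

Letting $n\to\infty$ and exchanging the two pairs shows that $\sigma$ is constant. It vanishes at $v^\circ$.

(c) Let $(x,v)\in\Gamma$ and $\sum_j\alpha_j=0$. By (9) and (b), $\langle x,\phi(\alpha)\rangle\ge\langle x,v\rangle=h(x)$. By (a) and (b), $\alpha=g(v)$ is feasible and attains equality. ∎

We can now state the main result.

**Theorem 4.** *Let $k\ge2$, and let $f:(0,\infty)^{k-1}\to\mathbb R$ be convex and not affine.*

*(a) The following are equivalent: some margin loss realizes $f$; the cycle inequality holds; some mean is compatible with $f$.*

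*(b) A margin loss $\phi$ realizes $f$ if and only if there are a compatible mean $\lambda$, a sign $\epsilon\in\{\pm1\}$ and shifts $b_j$ with $\sum_jb_j=0$ such that, for all $j$,*

$$\phi_j(\epsilon a+b_j)\ge\phi_j^\lambda(a)\quad\text{for all }a\in\mathbb R,\qquad\text{with equality for }a\in A_j. \tag{11}$$

*(c) If $k=2$, every mean is compatible with every $f$.*

*(d) Let $k\ge3$. Suppose either that $f$ is strictly convex, or that $C=\mathrm{Id}$ and at least three of the intervals $J_j$ are nondegenerate. Then any two compatible means give the same functions $g_j$, up to one positive factor. Consequently, any two margin losses realizing $f$ agree on the active intervals after a change of score $\alpha\mapsto c\alpha+b$, with $c\neq0$ and $\sum_jb_j=0$.*

If $C=\mathrm{Id}$ and only two $J_j$ are nondegenerate, then $H$ is a function of two coordinates plus a linear term. Parts (c) and (d) thus cover all cases for $C=\mathrm{Id}$.

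*Proof.* (a) A realizing loss gives a compatible mean by Lemma 2. Multiplying (5) around a closed walk gives the cycle inequality.

Conversely, assume the cycle inequality. Any pair can be reached from any other in at most two steps. Let $\lambda(P)$ be the infimum of the weights of walks from the base pair to $P\in\Gamma$. It is finite. It is positive, because appending a fixed return walk yields weight at least $1$. For a step from $P$ to $P'$ with index $j$, we have $\lambda(P')\le\lambda(P)x'_j/x_j$. Two distinct pairs with the same $x$ are joined in both directions by steps of weight $1$, so $\lambda$ depends only on $x$. It is therefore a compatible function, and $\phi^\lambda$ realizes $f$ by Lemma 3.

(b) Reflections and zero-sum shifts preserve (3), so sufficiency is Lemma 3(c). For necessity, reflect if needed and apply Lemma 2. For each pair, (6) gives

$$\phi_j(a)\ge v_j-\frac{\lambda(x)}{x_j}(a-\alpha_j)\qquad\text{for all }a. \tag{12}$$

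Evaluate (12) at the score $\alpha'_j$ of a second pair, and then exchange the pairs. This shows that $\alpha_j$ depends only on $v_j$, say $\alpha_j=\hat g_j(v_j)$, and that for $\beta<\beta'$ in $J_j$,

$$m_j(\beta')(\beta'-\beta)\le\hat g_j(\beta)-\hat g_j(\beta')\le m_j(\beta)(\beta'-\beta).$$

Taking Riemann sums, $\hat g_j=g_j+b_j$ with $b_j=\hat g_j(v^\circ_j)$. These shifts sum to zero by (6). The supremum of (12) over $\Gamma$ is the inequality in (11), and equality on $A_j$ follows from $\phi_j(\alpha_j)=v_j$.

(c) Suppose that $v_1>v'_1$, so that $v_2<v_2'$. By (4),

$$\frac{x_2}{x_1}\ge\frac{v_1-v_1'}{v_2'-v_2}\ge\frac{x_2'}{x_1'}.$$

Hence $x/x_1\ge x'/x'_1$, and every mean satisfies $\lambda(x)/x_1\ge\lambda(x')/x'_1$. The other index is symmetric.

(d) Let $\lambda$ and $\tilde\lambda$ give $g$ and $\tilde g$. Put $\phi=\phi^\lambda$ and $A=\{g(v):(x,v)\in\Gamma\}$. The functions $\theta_j=\tilde g_j\circ g_j^{-1}$ are continuous and strictly increasing on $A_j$, with $\theta_j(0)=0$. By Lemma 3(b),

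$$\sum_j\theta_j(\alpha_j)=0\qquad\text{for all }\alpha\in A. \tag{13}$$

We use the following test for membership in $A$:

> (∗) If $\sum_j\alpha_j=0$, $x\in K$, and $-1/x_j\in\partial\phi_j(\alpha_j)$ for all $j$, then $\alpha\in A$.

Indeed, such an $\alpha$ attains the infimum in (3), so $(x,\phi(\alpha))\in\Gamma$. At the points $\alpha_j$ and $g_j(\phi_j(\alpha_j))$, the function $\phi_j$ has the same value and has negative subgradients. The two points therefore coincide.

Let $N$ be the set of $j$ with $J_j$ nondegenerate. Call $\alpha\in A$ *free* if all sufficiently small zero-sum perturbations supported on $N$ remain in $A$. We claim that $|N|\ge3$ and that, for $j\in N$, each interior point of $A_j$ is the $j$th coordinate of a free point.

Suppose first that $C=\mathrm{Id}$. Every point of $A_j$ has a negative subgradient and $K=\Omega$, so (∗) gives $A=\{\alpha\in\prod_jA_j:\sum_j\alpha_j=0\}$. This convex set projects onto each $A_j$. Its relative interior therefore projects onto the interior of $A_j$ for $j\in N$ [14, Theorem 6.6], and consists of free points.

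Suppose next that $f$ is strictly convex. Then no $v$ is a supergradient on two different rays. Let $\alpha=g(v)$ with $(x,v)\in\Gamma$. If some $\partial\phi_j(\alpha_j)$ were not a singleton, we could perturb $x_j$ alone while keeping $\alpha$ optimal, a contradiction. So $\phi_j$ is finite near $\alpha_j$ and differentiable at $\alpha_j$, and its subgradients at nearby points are close to $-\lambda(x)/x_j$. Since $K$ is open, (∗) shows that $A$ contains a neighborhood of $\alpha$ in the zero-sum hyperplane. Thus $|N|=k$ and every point of $A$ is free. This proves the claim.

Now take a free point $\alpha$ and distinct $i,j,l\in N$. Put

$$p(s)=\theta_i(\alpha_i+s)-\theta_i(\alpha_i),\quad q(s)=\theta_j(\alpha_j+s)-\theta_j(\alpha_j),\quad r(s)=\theta_l(\alpha_l)-\theta_l(\alpha_l-s).$$

By (13), $p(s)+q(t)=r(s+t)$ for small $s,t$. Hence $p=q=r$ near zero, and this function is continuous and additive, so it is linear there. Each $\theta_j$ with $j\in N$ is thus locally affine on the interior of $A_j$, and hence affine on $A_j$. The slopes agree, so $\tilde g_j=cg_j$ for one $c>0$. For $j\notin N$ both functions vanish. The last assertion follows from (b). ∎

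**Remark:** Suppose that $C$ commutes with permutation matrices and $H$ is symmetric. The geometric average of a compatible mean over all permutations of its arguments is again a compatible mean. With a symmetric base pair, it gives $\phi_1^\lambda=\dots=\phi^\lambda_k$. So a loss built from a single function realizes $f$ exactly when $H$ is symmetric and the cycle inequality holds.

In an important case, the cycle inequality reduces to a test on three points. Call $f$ *rectangular* if all $J_j$ are nondegenerate and, for $i\ne j$, every point of $J_i\times J_j$ equals $(v_i,v_j)$ for some pair. For $k\ge3$ and $C=\mathrm{Id}$, this is necessary for realization by real-valued, strictly decreasing $\phi_j$, since every zero-sum score is then optimal for some $x$.

**Proposition 5.** *If $k\ge3$ and $f$ is rectangular, then $f$ is realized by a margin loss if and only if all closed walks of length two or three have weight at least $1$.*

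*Proof.* We prove the cycle inequality by induction on the length $n\ge4$. Two consecutive steps with the same index can be merged without changing the weight.

Suppose two nonconsecutive steps have different indices $i,j$. Choose a pair whose values $v_i$ and $v_j$ lie strictly between the endpoint values of the respective steps. Routing both steps through this pair preserves the weight and splits the walk into two shorter closed walks.

The only remaining case is $n=4$ with indices $i,j,i,j$. Let $W$ be the weight. Extend the walk periodically to pairs $P^t=(x^t,v^t)$, with index $j_t$ on the step from $P^t$ to $P^{t+1}$. Choose a third index $l$ and values $c<c'$ in $J_l$.

For $0\le t\le4M$, choose a pair $R^t=(r^t,u^t)$ with

$$u^t_{j_t}=\tfrac12\big(v^t_{j_t}+v^{t+1}_{j_t}\big),\qquad u^t_l=c+\frac{t(c'-c)}{4M}.$$

The first and last of these can be chosen independently of $M$. Put $\rho_t=r^t_{j_t}/r^t_l$. The closed walk $R^t\to P^{t+1}\to R^{t+1}\to R^t$, with indices $j_t,j_{t+1},l$, gives

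$$\frac{x^{t+1}_{j_t}}{x^{t+1}_{j_{t+1}}}\cdot\frac{\rho_{t+1}}{\rho_t}\ge1.$$

Multiplying over $t<4M$ yields $W^M\rho_{4M}/\rho_0\ge1$. Letting $M\to\infty$ gives $W\ge1$. ∎

### 3.4 Illustrative examples

In these examples $C=\mathrm{Id}$.

**Two hypotheses:** Let $f'$ be the right derivative and $f''$ its Stieltjes measure. Substituting $\beta=-f'(u)$ in (8), with base point $u=1$, gives

$$\alpha(u)=\int_1^u\frac{r}{\lambda(r,1)}\,f''(dr),\qquad\phi_1(\alpha(u))=-f'(u),\qquad\phi_2(-\alpha(u))=uf'(u)-f(u).$$

Here $\alpha$ is taken right-continuous, and the losses are interpolated linearly across its jumps. By Theorem 4(b,c), letting $\lambda$ range over all means produces exactly the active parts of the losses realizing $f$, up to reflection and shift. For the Kullback-Leibler function $f(u)=u\log u$, the mean $\lambda=x_1$ gives $\phi_1(a)=-a-1$ and $\phi_2(-a)=e^a$.

**Hellinger affinity:** Let $H(x)=k(x_1\cdots x_k)^{1/k}$, which is realized by $\phi_j(a)=e^{-a}$. For $k=2$, this loss comes from $\lambda=\sqrt{x_1x_2}$. The mean $\min(x_1,x_2)$ gives the other loss exhibited in [11], namely $\phi(a)=1/(1+a)$ and $\phi(-a)=1+a$ for $a\ge0$. For $k\ge3$ the active intervals are all of $\mathbb R$, so the exponential loss is the *only* margin loss realizing $H$, up to a change of score.

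**Shannon entropy:** The function $H(x)=-\sum_jx_j\log(x_j/\sum_ix_i)$ is realized by $\phi_j(a)=-\log(a+1/k)$. For $k\ge3$, its restriction to $(-1/k,1-1/k)$ is unique up to a change of score. In particular, the logistic margin loss realizes $H$ only when $k=2$.

**Gini index:** Let $k=3$ and $H(x)=\sum_jx_j-\|x\|^2/\sum_jx_j$. At $x=(0.6,0.2,0.2)$ and $x'=(0.7,0.25,0.05)$, the gradients satisfy $v_1=0.24>0.155=v_1'$ and $v_2'=1.055>1.04=v_2$. The resulting closed walk has weight $(0.7/0.6)(0.2/0.25)=14/15$. Thus no loss of the form $\phi_y(\alpha_y)$ realizes this smooth, symmetric divergence.

## 4 Losses with a common optimal quantizer

We now allow arbitrary losses, which need not be convex or of margin form. Let $H$ and $G$ be the functions (1) of two losses, assumed finite on $\Omega$. When $H$ is a minimum of finitely many linear functions, its *cells* are the subsets of $\Omega$ on which one of them attains the minimum.

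**Theorem 6.** *Fix $k\ge2$ hypotheses, $S\ge1$ sensors and $L\ge2$ levels.*

*(a) Every source has a design minimizing both $R_H$ and $R_G$ if and only if one of the following holds:*

*(i) $(1-t)H-tG$ is linear for some $t\in[0,1]$;*

*(ii) $S=1$, and $H+G$ is a minimum of at most $L$ linear functions.*

*(b) Let $G$ be nonlinear. Every $R_H$-optimal design is $R_G$-optimal, for every source, if and only if one of the following holds:*

*(i) $H-cG$ is linear for some $c>0$;*

*(ii) $S=1$, $H$ is a minimum of at most $L$ linear functions, and $G$ is linear on each of its cells.*

*In both parts, necessity requires only sources with at most $L+1$ values per sensor.*

*Proof.* Put $F=H+G$. By homogeneity, a one-sensor source may be identified with any finite list of vectors in $\Omega$, and a design adds up the vectors that share a message.

**Sufficiency in (a).** Under (i), $(1-t)R_H-tR_G$ does not depend on the design, so a common minimizer exists. Under (ii), send each observation to the index of a linear function that attains $F$ there. Then $R_F$ equals its unquantized value. Each of $R_H$ and $R_G$ is at least its own unquantized value, so both are minimized.

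**Necessity in (a) for one sensor.** Let $D$ be the dense set on which $H$ and $G$ are both differentiable. Then $F=\inf_{a\in D}\langle\nabla F(a),\cdot\rangle$, so (ii) holds if $\nabla F$ takes at most $L$ values on $D$.

Otherwise, choose $a^0,\dots,a^L\in D$ with distinct gradients $s^i=\nabla F(a^i)$. Write $v^i=\nabla H(a^i)$ and $w^i=\nabla G(a^i)$. For $i\ne j$,

$$\langle s^j,a^i\rangle>\langle s^i,a^i\rangle,\qquad F(a^i+a^j)>F(a^i)+F(a^j), \tag{14}$$

since equality in either would give a common supergradient at $a^i$ and $a^j$. By the first inequality, no three of the $s^i$ are collinear.

For $T\subseteq T_0=\{0,\dots,L\}$, say that $i$ *wins in $T$ at $x$* if it is the unique minimizer of $\langle s^j,x\rangle$ over $j\in T$. Call $i$ and $j$ *adjacent in $T$* if they are the only two minimizers at some $x\in\Omega$.

Triple ties lie in finitely many subspaces of codimension two, which a generic segment avoids. Hence, for any open convex $U\subseteq\Omega$, the indices that win in $T$ somewhere in $U$ form a connected graph under adjacency in $T$.

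*Step 1: adjacent gradients have parallel differences.* Let $|T|=L$ and $x\in\Omega$. Consider the source consisting of $\varepsilon x$ and the vectors $a^i$, $i\in T$. A common optimum minimizes $R_F$. By (14), for small $\varepsilon$ it gives the $a^i$ distinct messages, and so it merges $\varepsilon x$ with one of them. The same index $i$ occurs along a sequence $\varepsilon\to0$. Comparing with the other placements of $\varepsilon x$ to first order, we obtain

$$\langle v^i,x\rangle\le\langle v^j,x\rangle,\qquad\langle w^i,x\rangle\le\langle w^j,x\rangle\qquad\text{for all }j\in T.$$

If some index wins in $T$ at $x$, it must be this $i$.

Now let $i,j$ be adjacent in $T$. Near a point where only they are minimal, the linear forms $v^i-v^j$ and $w^i-w^j$ are nonpositive where $s^i-s^j$ is negative, and nonnegative where it is positive. Both are therefore nonnegative multiples of $s^i-s^j$, and

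$$v^i-v^j=t_{ij}(s^i-s^j)\qquad\text{with }t_{ij}\in[0,1]. \tag{15}$$

This also holds for indices adjacent in $T_0$, since they remain adjacent when a third index is deleted.

*Step 2: the factors agree.* Fix $m$. Let $T=T_0\setminus\{m\}$, and let $U$ be the open convex set where $m$ wins in $T_0$.

The neighbors of $m$ in $T_0$ are exactly the indices that win in $T$ somewhere in $U$. Indeed, if $j$ wins in $T$ at $y\in U$, it does so along the whole segment $[y,a^j]$, and it ties with $m$ somewhere on that segment. Conversely, a point where only $m$ and $j$ are minimal can be moved slightly into $U$.

The neighbors of $m$ are therefore connected under adjacency in $T$. If two of them, $j$ and $l$, are adjacent in $T$, then (15) gives

$$t_{mj}(s^m-s^j)+t_{jl}(s^j-s^l)+t_{lm}(s^l-s^m)=0.$$

The three points are not collinear, so the three factors coincide. Thus all edges at $m$ have the same factor. Since the adjacency graph of $T_0$ is connected, there is one $t\in[0,1]$ for which $v^i-ts^i$ does not depend on $i$.

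*Step 3: conclusion.* Any $a\in D$ can replace one of the $a^i$ while keeping the gradients of $F$ distinct. At least two of the original points remain, and they determine $t$. Hence $\nabla H-t\nabla F$ is constant on $D$. By Euler's identity and continuity, $H-tF$ is linear, which is (i).

**Necessity in (a) for several sensors.** If $F$ is linear, so are $H$ and $G$, and (i) holds. Otherwise $F$ is nonaffine on some line parallel to a coordinate axis. (A concave function that is affine in each variable is a polynomial whose Hessian is semidefinite with zero diagonal, so it is affine.) Let $y$ be that coordinate, and let $\rho(\tau)$ be the value of $F$ on the line at $x_y=\tau$. Choose $\tau_0>0$ in the support of the measure $\rho''$.

Let sensors $3,\dots,S$ observe constants. Let sensor 2 observe $z\in\{1,\dots,L\}$, with probability $(1+\delta_z)/L$ under hypothesis $y$ and $1/L$ under the others. Here the $\delta_z$ are small, distinct and sum to zero. Write $W_z$ for this likelihood vector, and define

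$$H^\delta(x)=\sum_zH(W_z\circ x),$$

where $\circ$ is the coordinatewise product. Define $G^\delta$ and $F^\delta$ likewise.

Replacing $Q^2$ by the identity increases neither risk. So $H^\delta$ and $G^\delta$ have a common optimum for every one-sensor source.

On the chosen line, $F^\delta$ equals $L^{-1}\sum_z\rho((1+\delta_z)\tau)$. The support of its second derivative contains the $L$ distinct points $\tau_0/(1+\delta_z)$. A minimum of $L$ affine functions has at most $L-1$ such points. The one-sensor case therefore shows that $(1-t_\delta)H^\delta-t_\delta G^\delta$ is linear for some $t_\delta\in[0,1]$. Letting $\delta\to0$ along a sequence on which $t_\delta$ converges gives (i).

**Part (b).** Condition (i) is clearly sufficient. Under (ii), an $R_H$-optimal design attains the unquantized value of $R_H$. Each group of merged observations then lies in one cell of $H$, so the design also attains the unquantized value of $R_G$.

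For necessity, suppose that $H(x+x')=H(x)+H(x')$. Take the source $(x,x')$ at the first sensor, with constants at the others. The constant design is $R_H$-optimal, hence $R_G$-optimal, and so $G(x+x')=G(x)+G(x')$. Thus $G$ is linear on every convex cone on which $H$ is linear. In particular, $H$ is nonlinear.

Now apply (a). In case (a)(i) we must have $0<t<1$, which gives (b)(i). In case (a)(ii), the concave summand $H$ is linear on each full-dimensional cell of $F$. It is then a minimum of at most $L$ linear functions, which gives (b)(ii). ∎

**Universal equivalence:** Losses that rank all quantizers alike have the same optimal designs for $S=L=2$. Theorem 6 therefore recovers, on $\Omega$, the affine relations of [11, Theorem 6] and [5, Corollary 1]. It needs only the optima of two one-bit sensors with at most three observation values each.

**The one-sensor exception:** Consider the binary margin loss $\phi(a)=(1-a)_++(2-a)_+$. Evaluating it at $a=\pm1,\pm2$ gives

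$$H(x)=\min\{7x_2,\ x_1+5x_2,\ 5x_1+x_2,\ 7x_1\},$$

with breakpoints at $x_1/x_2=1/2,\,1,\,2$. This loss is not universally equivalent to the 0-1 loss. Nevertheless, for one sensor with $L\ge4$, each of its optimal quantizers minimizes the probability of error. The guarantee fails if $L\le3$ or $S\ge2$.

Combining our two theorems identifies the losses themselves.

**Corollary 7.** *Let $k\ge3$, $S\ge2$, $L\ge2$ and $C=\mathrm{Id}$, and let $\phi$ be a margin loss with finite $H$. Suppose that, for every source, each of its optimal designs minimizes the probability of error. Then each $\phi_j$ is affine on its active interval and equals $+\infty$ on one side of it. In particular, no real-valued convex loss of the form $\phi_y(\alpha_y)$ has this property.*

*Proof.* The 0-1 loss has $G(x)=\sum_jx_j-\max_jx_j$. By Theorem 6(b), after rescaling $\phi$ and adding constants we may assume $H=G$. This function has $J_j=[0,1]$ for all $j$. It is realized by the loss equal to $1-1/k-a$ for $a\ge-1/k$ and to $+\infty$ otherwise, which is a form of Liu's constrained hinge loss [10]. Theorem 4(d) gives the first assertion.

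For the second, let $\lambda$ be a compatible mean and let $i,j,l$ be distinct. Let $x^\varepsilon$ have entry $\varepsilon\in(0,1)$ in position $l$ and $1$ elsewhere. Both $(x^\varepsilon,\mathbf 1-e_j)$ and $(\mathbf 1,\mathbf 1-e_i)$ belong to $\Gamma$, and (5) at index $i$ gives $\lambda(x^\varepsilon)\ge\lambda(\mathbf 1)$. For $a<g_l(1)$, formula (9) then yields

$$\phi^\lambda_l(a)\ge1+\frac{\lambda(\mathbf 1)}{\varepsilon}\big(g_l(1)-a\big).$$

Let $\varepsilon\to0$ and apply (11). ∎

## 5 Conclusions

We have characterized the divergences realized by convex margin losses for any number of hypotheses, and constructed all of the corresponding losses. The free choice of a mean is special to two hypotheses. We have also shown that, with two or more sensors, the optimal designs alone determine a nontrivial divergence up to affine equivalence. That result holds for all losses with finite optimal risk, whereas Theorem 4 concerns the family (2). We leave open the corresponding classification for other families, such as losses built from pairwise score differences.
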